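# SMOOTH REFORMULATIONS, SLATER CONSTRAINT QUALIFICATION AND THE NUMBER OF CONSTRAINTS FOR SECOND ORDER STOCHASTIC DOMINANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Xu, Meskarian and Wang showed that a second order stochastic dominance constraint with $N$ scenarios can be rewritten, without relaxation or new variables, in a form that can have a Slater point. Their form has $N$ nonsmooth constraints, or $N(2^N-1)$ smooth ones. We ask how many smooth convex constraints on the vector of outcomes such a reformulation needs. For equally likely scenarios and distinct benchmark values the answer is exactly $N$, and explicit expected utility inequalities attain it. In general the answer is the chromatic number of a graph determined by the benchmark and the probabilities. If at most $r$ scenarios fit into an atom of the benchmark, with $r$ fixed, its worst-case order is $N^{1+\lfloor r/2\rfloor}$. A two-valued benchmark can force $2^{N-1}$ constraints. When convexity is dropped and the Mangasarian–Fromovitz condition is required instead, we find an exact formula for the least number, which is linear in $N$ for fixed $r$.

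**Key words.** stochastic dominance, Slater constraint qualification, smooth reformulation, chromatic number, constant weight codes

**AMS subject classifications.** 90C15, 90C25, 90C30, 52B12

## 1. Introduction.

An integrable random outcome $Z$ dominates a benchmark $Y$ in second order, written $Z\succeq_2Y$, if $\mathbb E[(\eta-Z)_+]\le\mathbb E[(\eta-Y)_+]$ for all real $\eta$. Dentcheva and Ruszczyński [3] made this relation a constraint in the model

$$\min_{x\in\mathcal X}\ \mathbb E[F(x,\xi)]\quad\text{s.t.}\quad G(x,\xi)\succeq_2Y(\xi).\tag{1.1}$$

We assume that $\mathcal X\subseteq\mathbb R^n$ is convex, that $G$ is concave and continuously differentiable in $x$, and that $\xi$ has $N\ge2$ scenarios $\xi^i$ with probabilities $p_i>0$. Random variables are identified with vectors in $\mathbb R^N$. The constraint then reads $g(x)\in D$, where

$$g(x):=(G(x,\xi^1),\dots,G(x,\xi^N)),\qquad D:=\{z\in\mathbb R^N:z\succeq_2Y\}.$$

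It suffices to test the benchmark values of $\eta$ [3], but the resulting constraints are nonsmooth and never satisfy the Slater constraint qualification (SCQ). Nonsmoothness can be removed with $O(N^2)$ new variables [3, 12]. For the permutahedron, which underlies the case of equal probabilities, Goemans [6] found a lifting of size $O(N\log N)$. Smoothing the plus function [16] gives an approximation. The cutting plane methods of [5, 14], which build on [10], keep the original variables and use exponentially many inequalities.

Sun, Xu, Meskarian and Wang [15] observed that these inequalities can satisfy the SCQ once the empty index set is deleted. Their system is

$$\sum_{i\in J}p_i\big(Y_j-G(x,\xi^i)\big)\le\mathbb E[(Y_j-Y)_+],\qquad j=1,\dots,N,\quad\emptyset\ne J\subseteq\{1,\dots,N\},\tag{1.2}$$

where $Y_j:=Y(\xi^j)$. It is too large for standard nonlinear programming codes, and this is their reason for turning to nonsmooth penalties.

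We ask how small such a reformulation can be: *how many smooth inequalities are needed to describe $D$ exactly, without new variables, if a constraint qualification must hold?* Either requirement is trivial on its own. The squared distance to $D$ gives one smooth inequality, and taking the maximum in (1.2) gives one inequality that retains the SCQ. Our results are as follows.

- If the scenarios are equally likely and the benchmark values are distinct, then $N$ smooth concave utility functions describe $D$ and satisfy the SCQ. The number $N$ is optimal, and in no other case do finitely many smooth utilities suffice with the SCQ (Theorem 3.1).
- For all $p$ and $Y$, the least number of smooth convex inequalities with the SCQ is a chromatic number. The least number of smooth inequalities with the Mangasarian–Fromovitz constraint qualification (MFCQ) has an explicit formula (Theorem 2.1).
- If at most $r$ scenarios fit into an atom of $Y$, with $r$ fixed, then the worst-case orders of these two numbers are $N^{1+\lfloor r/2\rfloor}$ and $N$ (Theorem 4.2). For equal probabilities and bounded multiplicities, we determine the first number for each benchmark within a factor $O(\log N)$ (Theorem 4.1).

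The closest earlier results known to us concern polynomial descriptions of polyhedra [8]. Averkov and Bröcker [1] proved that $N$ polynomial inequalities describe any $N$-dimensional polyhedron in $\mathbb R^N$. They also proved that $s+1$ suffice for a bounded basic closed semialgebraic set with at most $s$ constraints active at each point. Those results require neither convexity nor a constraint qualification. Our estimates of the chromatic number draw on the codes of Graham and Sloane [7] and on the work of Gunby, He, Narayanan and Spiro [9] on antichain codes.

Section 2 characterizes the two numbers. Section 3 treats utility functions, section 4 treats ties and unequal probabilities, and section 5 gives examples.

We write $[N]:=\{1,\dots,N\}$ and $p(J):=\sum_{i\in J}p_i$, and $\mathbf 1_J$ is the indicator vector of $J$. The distinct values of $Y$ are $y_1<\dots<y_M$. The value $y_j$ occurs in $m_j$ scenarios, and $c_j:=P(Y\le y_j)$, with $c_0:=0$.

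## 2. Smooth representations and constraint qualifications.

Let $Q(s):=y_j$ for $s\in(c_{j-1},c_j]$, and put

$$L(s):=\int_0^sQ=\max_j\{sy_j-\mathbb E[(y_j-Y)_+]\},\qquad\ell_J(z):=L(p(J))-\sum_{i\in J}p_iz_i .$$

By [15, Theorem 2.1], system (1.2) is equivalent to dominance. Maximizing over $j$ gives

$$D=\{z:\ell_J(z)\le0\text{ for all nonempty }J\subseteq[N]\}.$$

Thus $D$ is a full-dimensional polyhedron, and (1.2) satisfies the SCQ exactly when

$$g(x_0)\in\operatorname{int}D\quad\text{for some }x_0\in\mathcal X.\tag{2.1}$$

We call $J$ *tight* at $z\in D$ if $\ell_J(z)=0$, and write $D_J$ for the face on which $J$ is tight. No two of the vectors $\nabla\ell_J$ are parallel.

**DEFINITION 2.1.** A *representation* of size $m$ is a family of $C^1$ functions $h_1,\dots,h_m:\mathbb R^N\to\mathbb R$ with $D=\{z:h_\alpha(z)\le0\text{ for all }\alpha\}$. It is a *Slater representation* if the functions are convex and are all negative at some point. It is *regular* if the MFCQ holds throughout $D$, that is, at each $z\in D$ some direction has negative inner product with every active gradient. The least sizes of a Slater representation and of a regular representation are denoted by $\sigma$ and $\tau$.

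Slater representations are regular, so $\tau\le\sigma$. Like (1.2), a representation depends only on $p$ and $Y$, and it reformulates (1.1) for every $G$ and $\mathcal X$. Our lower bounds refer to this notion. A particular $G$ may admit a shorter description.

We first describe the faces of $D$, by specializing the greedy algorithm of Edmonds [4]. Given an ordering $\pi$ of $[N]$, divide $[0,1]$ into intervals $I_i$ of lengths $p_i$, placed in that order. Define

$$v^\pi_i:=\frac1{p_i}\int_{I_i}Q,\qquad B_j(\pi):=\{i:I_i\subseteq[c_{j-1},c_j]\}.$$

We call the sets $B_j(\pi)$ *blocks*. Since $Q$ is nondecreasing, two different coordinates of $v^\pi$ are equal exactly when their indices lie in one block. Reordering a block changes neither the blocks nor $v^\pi$. A set $J$ is a *lower set* of a vector $v$ if $v_i\le v_k$ whenever $i\in J$ and $k\notin J$.

**LEMMA 2.1.**

*(i) The point $v^\pi$ is a vertex of $D$, and its tight sets are its nonempty lower sets.*

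*(ii) Every nonempty face of $D$ contains some $v^\pi$.*

*(iii) $D_J$ is a facet if and only if $|J|=1$ or $p(J)>c_1$.*

*(iv) The number of facets through $v^\pi$ is*

$$\nu(\pi):=N+\sum_{j=2}^M\big(2^{|B_j(\pi)|}-1-|B_j(\pi)|\big).$$

*Proof.* Part (i). Write $v=v^\pi$. Monotonicity of $Q$ gives

$$\sum_i\theta_ip_iv_i\ge L\Big(\sum_i\theta_ip_i\Big)\quad\text{for all }\theta\in[0,1]^N.$$

Hence $v\in D$. Suppose that $i\in J$, $k\notin J$ and $v_i>v_k$. Starting at $\theta=\mathbf 1_J$, move a little probability from $i$ to $k$. The left side decreases and the right side is unchanged, so $J$ is not tight.

Conversely, initial segments of $\pi$ are tight, and every lower set becomes an initial segment after a block is reordered. The $N$ initial segments have independent gradients, so $v$ is a vertex.

Part (ii). A nonempty face is the set of minimizers of some function $\sum_iw_ip_iz_i$. Here $w\ge0$, because $D+\mathbb R^N_+=D$. Let $\pi$ order the indices by nonincreasing $w_i$. The function is then a nonnegative combination of the sums $\sum_{i\in J}p_iz_i$ over initial segments $J$, and $v^\pi$ minimizes each of these.

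Part (iii). If $|J|\ge2$ and $p(J)\le c_1$, then $\ell_J=\sum_{i\in J}\ell_{\{i\}}$, so $D_J$ is not a facet. Otherwise take $z_i=L(p(J))/p(J)$ on $J$, and take the other coordinates very large. The ratio $L(s)/s$ is constant on $(0,c_1]$ and strictly increasing on $[c_1,1]$. Hence $\ell_J(z)=0$ and all other inequalities are strict.

Part (iv). A level set of $v^\pi$ with $b$ elements is the highest level met by exactly $2^b-1$ lower sets. The number of tight sets is therefore

$$N+\sum_{j=1}^M\big(2^{|B_j(\pi)|}-1-|B_j(\pi)|\big).$$

By (iii), those that do not give facets are the subsets of $B_1(\pi)$ with at least two elements. Removing them cancels the term $j=1$. □

Let $\Gamma$ be the graph whose vertices are the sets $J$ for which $D_J$ is a facet, with distinct $J,K$ adjacent when $D_J\cap D_K\ne\emptyset$. Its chromatic number is $\chi(\Gamma)$.

We need one topological fact. For $1\le k\le m$, let $\Sigma_{k,m}$ be the space of $k$-tuples of probability vectors in $\mathbb R^m$ with pairwise disjoint supports. Bárány, Shlosman and Szűcs [2, Lemma 1] proved that $\Sigma_{k,m}$ is $(m-k-1)$-connected (for $k=1$ it is a simplex). Thus, for $1\le d\le m-k$, every continuous map from the boundary of a $d$-dimensional polytope into $\Sigma_{k,m}$ extends over the polytope.

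**THEOREM 2.1.** *For all $p$ and $Y$ the following hold.*

*(i) $\sigma=\chi(\Gamma)$. The minimum is attained by $C^\infty$ functions that are nonincreasing in each coordinate.*

*(ii) $\tau=\max_\pi\nu(\pi)$, and in particular $\tau\ge N$. The minimum is attained by $C^\infty$ functions.*

*(iii) Assume (2.1). For any Slater representation by nonincreasing functions, the functions $h_\alpha\circ g$ are convex and negative at $x_0$. For the representation constructed in (ii), the constraints $h_\alpha(g(x))\le0$ satisfy the MFCQ at every feasible $x$, with direction $x_0-x$.*

*Proof.* Part (i). Take a Slater representation, a facet $D_J$ and a point $z$ in its relative interior. Some $h_\alpha$ vanishes at $z$. Its gradient there is normal to $D$, and it is nonzero by the SCQ. Hence, for some $\kappa>0$,

$$h_\alpha(z)=0,\qquad\nabla h_\alpha(z)=\kappa\nabla\ell_J,\qquad h_\alpha\ge\kappa\ell_J\ \text{ on }\mathbb R^N,\tag{2.2}$$

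where the inequality follows from convexity. Give $J$ the color $\alpha$.

Suppose that $K\ne J$ has the same color and that $w\in D_J\cap D_K$. Then $h_\alpha(w)=0$, and positive multiples of both $\nabla\ell_J$ and $\nabla\ell_K$ are subgradients at $w$. This contradicts differentiability. The coloring is therefore proper, and $\sigma\ge\chi(\Gamma)$.

Conversely, take a proper coloring with classes $\mathcal C_\alpha$. For distinct $J,K$ in one class, the linear program $\max_D(\ell_J+\ell_K)$ attains its value, which is negative. Choose $\delta>0$ such that, for all these pairs,

$$\ell_J+\ell_K\le-2\delta\quad\text{on }D.\tag{2.3}$$

Let $\varphi$ be a convex nondecreasing $C^\infty$ function with $\varphi=0$ on $(-\infty,-1]$ and $\varphi(0)=1$. By convexity, $\varphi(s)-1$ has the sign of $s$. Using a standard smoothing device, put

$$h_\alpha:=\sum_{J\in\mathcal C_\alpha}\varphi(\ell_J/\delta)-1 .$$

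These functions are smooth, convex and nonincreasing. By (2.3), at most one summand is nonzero at any point of $D$. So $h_\alpha\le0$ on $D$, strictly in the interior. Outside $D$ some facet inequality is violated, and the corresponding $h_\alpha$ is positive.

Part (ii). Put $\nu:=\max_\pi\nu(\pi)$. Under the MFCQ the active gradients at $v^\pi$ generate the normal cone of $D$. This cone has $\nu(\pi)$ extreme rays, so $\tau\ge\nu$.

For the converse, we let the color vary along each facet. Intersect the proper faces of $D$ with the faces of the unit lattice cubes. This subdivides the boundary of $D$ into a locally finite complex of polytopes.

Let $C$ be a cell, and suppose that exactly $k$ facets contain it. These are also the facets through each of its relative interior points. Their normals span a space of dimension at most $N-\dim C$. By Lemma 2.1(ii) they share a vertex of $D$, and the normals of all facets at that vertex span $\mathbb R^N$. Consequently

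$$\dim C\le\nu-k.\tag{2.4}$$

We construct continuous maps $\lambda_J$ from the facets $D_J$ to the probability vectors in $\mathbb R^\nu$, such that $\lambda_J(z)$ and $\lambda_K(z)$ have disjoint supports whenever $J\ne K$ and $z\in D_J\cap D_K$. At a cell of dimension zero, assign distinct unit vectors to the facets through it. Then proceed by induction on dimension. On the boundary of $C$, the maps of its $k$ facets are already defined and together take values in $\Sigma_{k,\nu}$. By (2.4) and the fact quoted above, they extend over $C$.

The closed sets

$$S_{\alpha J}:=\{z\in D_J:(\lambda_J(z))_\alpha\ge1/\nu\},\qquad\alpha=1,\dots,\nu,$$

cover $D_J$ for fixed $J$, and are pairwise disjoint for fixed $\alpha$. Choose $C^\infty$ functions $\theta_{\alpha J}:\mathbb R^N\to[0,1]$ that equal one near $S_{\alpha J}$ and, for fixed $\alpha$, have disjoint supports. Define

$$f_\alpha:=\sum_J\theta_{\alpha J}\ell_J-\Big(1-\sum_J\theta_{\alpha J}\Big).$$

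Then $f_\alpha\le0$ on $D$. If $f_\alpha(z)=0$ at $z\in D$, then $\theta_{\alpha J}(z)=1$ for some tight $J$. The gradient of $\theta_{\alpha J}$ vanishes at this maximum point, so

$$\nabla f_\alpha(z)=\nabla\ell_J.\tag{2.5}$$

Let $E:=\{z\notin D:f_\alpha(z)\le0\text{ for all }\alpha\}$. A point $z\notin D$ close enough to a boundary point $w$ violates the inequality of a facet $D_J\ni w$. For an $\alpha$ with $w\in S_{\alpha J}$ we then have $f_\alpha(z)=\ell_J(z)>0$. So $E$ has no limit point in $D$, and it is closed.

Take a $C^\infty$ function $\beta\ge0$ that equals one on $E$ and vanishes near $D$. Put $h_1:=f_1+\beta(1+f_1^2)$, and $h_\alpha:=f_\alpha$ for $\alpha\ge2$. Since $h_1\ge f_1$ everywhere and $h_1>0$ on $E$, this is a representation. By (2.5), the MFCQ holds with direction $\mathbf 1_{[N]}$.

Part (iii). A convex nonincreasing function of concave arguments is convex. A convex function that is nonpositive on $D$ and negative somewhere on $D$ is negative on $\operatorname{int}D$. This proves the first claim. For the second, (2.5) shows that an active gradient equals $\nabla(\ell_J\circ g)(x)$ for a tight $J$. By convexity, its inner product with $x_0-x$ is at most $\ell_J(g(x_0))<0$. □

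**REMARK 2.1.** A Slater representation by real analytic functions needs one function for every facet. Indeed, the function in (2.2) vanishes on $D_J$, and hence on the whole hyperplane $\ell_J=0$. Any two of these hyperplanes meet, so the subgradient argument above shows that no two facets share a color.

## 3. Representation by utility functions.

The constraints of [3] test dominance at the benchmark values. When the scenarios are equally likely and there are no ties, one can instead test anywhere between consecutive values, as in the classical characterization of majorization by partial sums [13]. Averaging the test over each gap gives a smooth constraint.

Suppose that $M=N$. For $k<N$ choose a probability density $\omega_k$ on $(y_k,y_{k+1})$, and put

$$u_k(s):=-\int(\eta-s)_+\,\omega_k(\eta)\,d\eta,\qquad u_N(s):=s.\tag{3.1}$$

These functions are concave, nondecreasing and $C^1$. They are $C^\infty$ if the densities are $C^\infty$ with compact support in their intervals.

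**THEOREM 3.1.**

*(i) Assume that $p_i=1/N$ for all $i$ and that $M=N$. Then*

$$h_k(z):=\mathbb E[u_k(Y)]-\mathbb E[u_k(z)],\qquad k=1,\dots,N,$$

*is a Slater representation, and its active gradients are linearly independent at every point of $D$. In particular, $\sigma=\tau=N$.*

*(ii) Conversely, suppose that $D$ has a Slater representation by functions of the form $\mathbb E[u(Y)]-\mathbb E[u(z)]$, with each $u$ concave, nondecreasing and $C^1$. Then $p_i=1/N$ for all $i$, and $M=N$.*

*Proof.* Part (i). Dominance implies $h_k\le0$ for every $k$. For $|J|=k<N$ and $\eta\in(y_k,y_{k+1})$,

$$\sum_i(\eta-z_i)_+-\sum_i(\eta-y_i)_+\ \ge\ \sum_{i\in J}(\eta-z_i)-\sum_{i\le k}(\eta-y_i)=N\ell_J(z).$$

Integration gives $h_k\ge\ell_J$. Also $h_N=\ell_{[N]}$. So the $h_k$ represent $D$, and they are all negative at $Y+\mathbf 1_{[N]}$.

Let $z\in D$ and $h_k(z)=0$, with $k<N$. On $(y_k,y_{k+1})$ the convex function $\eta\mapsto\sum_i(\eta-z_i)_+$ lies below an affine function of slope $k$ and touches it. The two therefore agree on the whole interval. Thus $J_k:=\{i:z_i\le y_k\}$ has $k$ elements, and all other coordinates are at least $y_{k+1}$. It follows that $\nabla h_k(z)=-\mathbf 1_{J_k}/N$. The same formula holds for $k=N$ with $J_N:=[N]$. These sets are strictly nested, which proves independence. Finally, $\tau\ge N$ by Theorem 2.1.

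Part (ii). Let $D_J$ be a facet with $J\ne[N]$. By (2.2), there are $z\in D$, $\kappa>0$ and a utility $u$ in the representation such that $\mathbb E[u(z)]=\mathbb E[u(Y)]$, with $u'(z_i)=\kappa$ on $J$ and $u'(z_i)=0$ off $J$.

The minimum of the tangent lines with these two slopes has the form $w(s)=b-\kappa(\eta-s)_+$. We have $u\le w$, with equality at each $z_i$. Differentiability of $u$ forces $u(\eta)<w(\eta)$. Hence $z_i<\eta$ on $J$ and $z_i>\eta$ off $J$. Moreover,

$$\mathbb E[u(Y)]=\mathbb E[w(z)]\ge\mathbb E[w(Y)]\ge\mathbb E[u(Y)],$$

so equality holds throughout. It follows that no benchmark value equals $\eta$, and that the nonnegative function $s\mapsto\mathbb E[(s-Y)_+]-\mathbb E[(s-z)_+]$ vanishes at $\eta$. It is differentiable there, so $p(J)=P(Y<\eta)$.

Thus $p(J)\in\{c_1,\dots,c_M\}$ for every facet. Singletons give $p_i\ge c_1$, so every nonempty $J$ gives a facet by Lemma 2.1(iii). The sums $p(J)$ therefore take at most $M\le N$ values.

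Relabel so that $p_1\le\dots\le p_N$. The initial sums supply $N$ values. If $p_1<p_N$, then $1-p_1$ is a further value, since it lies strictly between the last two. So all $p_i$ are equal, and $M=N$. □

**REMARK 3.1.** With uniform densities, all $N$ constraints can be evaluated in $O(N\log N)$ operations by sorting $z$ and forming partial sums, since each $z_i$ lies in the curved part of at most one $u_k$. On the other hand, $u_k'$ falls from one to zero across a single gap, so small gaps produce large curvature. We make no claim about the running time of a solver applied to these constraints.

## 4. Ties and unequal probabilities.

We now estimate $\chi(\Gamma)$. The *distance* between two sets $J,K$ of equal size is $|J\setminus K|$. The upper bounds rest on the following form of a construction in [7].

**LEMMA 4.1.** *For $0\le t\le N$, the $k$-subsets of $[N]$ can be colored with at most $(2N)^t$ colors so that distinct sets of one color have distance greater than $t$.*

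*Proof.* Choose a prime $q$ with $N<q\le2N$. Color $J$ by the power sums $\sum_{i\in J}i^s\bmod q$, for $s=1,\dots,t$. Suppose that $J$ and $K$ share a color and have distance $e$, with $1\le e\le t$. By Newton's identities, $J\setminus K$ and $K\setminus J$ are the root sets of the same monic polynomial of degree $e$ over $\mathbb F_q$. This is impossible, because they are disjoint. □

For the lower bounds we must limit the reuse of a color on sets of different sizes. It is proved in [9] that an antichain in $2^{[N]}$ with minimum Hamming distance at least $2t+1$ has $O_t(2^NN^{-t-1/2})$ members. We need a density estimate that holds at every level. The idea of exchanging elements in order to reach the boundary of a downward closed family comes from [9, Lemma 2.1]. We combine it with a second moment argument.

**LEMMA 4.2.** *Let $\mathcal F\subseteq2^{[N]}$ be closed under taking subsets, and let $\rho(s)$ be the fraction of $s$-sets that lie in $\mathcal F$. Let $\mathcal A$ be a family of $k$-sets, each maximal in $\mathcal F$, with pairwise distances greater than $t$. Put*

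$$\mu:=|\mathcal A|\Big/\binom Nk,\qquad a:=\min(k,N-k),\qquad b:=N-a.$$

*If $1\le t\le d\le a$, then*

$$\mu\le\binom{b+t}t^{-1},\tag{4.1}$$

$$\mu\le2\left[\binom ad^{-1}+\binom{b-d+t}t^{-1}\right]\big(\rho(k-d)-\rho(k+d)\big).\tag{4.2}$$

*Proof.* Consider a family of $e$-subsets of an $s$-set with pairwise distances greater than $t$, where $t\le e$. Each $(e-t)$-set lies in at most one member, so the family has density at most $\binom{s-e+t}t^{-1}$. Applying this packing bound to $\mathcal A$, or to the complements of its members, gives (4.1).

Fix $J\in\mathcal A$ and $1\le e\le d$. We claim that $\mathcal A$ contains at most a fraction $\binom{b-d+t}t^{-1}$ of the sets at distance $e$ from $J$. For $e\le t$ it contains none. For $e>t$, such a set is specified by an $e$-subset of $J$ and an $e$-subset of its complement. Fix the subset on the side of size $a$, and apply the packing bound on the side of size $b$. This proves the claim.

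Now let $(J,K)$ be a uniformly random pair of $k$-sets at distance $d$. Define the events

$$E^-:=\{J\cap K\in\mathcal F,\ K\notin\mathcal F\},\qquad E^+:=\{K\in\mathcal F,\ J\cup K\notin\mathcal F\}.$$

Their probabilities are $\rho(k-d)-\rho(k)$ and $\rho(k)-\rho(k+d)$. If $J\in\mathcal A$, then $J\cap K\in\mathcal F$ and, by maximality, $J\cup K\notin\mathcal F$. So one of the two events occurs.

The event $E^-$ is determined by $W^-:=(J\cap K,K)$, and $E^+$ by $W^+:=(K,J\cup K)$. For either sign, let $J'$ be a conditionally independent copy of $J$ given $W^\pm$. Conditionally on $W^\pm$, the set $J$ is uniform over at least $\binom ad$ sets, any two of which are within distance $d$. The law of $(J,J')$ is invariant under permutations of $[N]$. Hence, given $J$ and the distance, $J'$ is uniform among the sets at that distance. By the claim,

$$P(J\in\mathcal A,\ J'\in\mathcal A)\le\mu\zeta,$$

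where $\zeta$ is the square bracket in (4.2). The Cauchy–Schwarz inequality gives

$$P(J\in\mathcal A,\ E^\pm)=\mathbb E\big[\mathbf 1_{E^\pm}P(J\in\mathcal A\mid W^\pm)\big]\le\sqrt{P(E^\pm)\,\mu\zeta}.$$

Adding the two bounds and squaring, we get $\mu^2\le2\mu\zeta\,(P(E^-)+P(E^+))$. This is (4.2). □

For equal probabilities, put

$$n_j:=m_1+\dots+m_j,\qquad t_j:=\lfloor m_j/2\rfloor,\qquad k_j:=n_j-t_j,\qquad a_j:=\min(k_j,N-k_j).$$

Let $T:=\{j\ge2:m_j\ge2\}$ index the ties above the lowest benchmark value.

**THEOREM 4.1.** *Assume that $p_i=1/N$ for all $i$. Then*

*(i) $\displaystyle\tau=m_1+\sum_{j\ge2}(2^{m_j}-1)$;*

*(ii) $\displaystyle\sigma\le N+4\sum_{j\ge2}(2N)^{t_j}$;*

*(iii) if $T\ne\emptyset$, $t:=\max_{j\in T}t_j$ and $d:=\lceil t\log_2N\rceil$, then*

$$\sigma\ge\max\left\{\binom{\lceil N/2\rceil+t}t,\quad\frac14\sum_{j\in T}\binom{a_j}{t_j},\quad\frac1{12d}\sum_{j\in T}\frac{(N/4)^{t_j}}{t_j!}\right\}.$$

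*Proof.* Part (i). For every $\pi$, the block $B_j(\pi)$ occupies positions $n_{j-1}+1,\dots,n_j$. Apply Theorem 2.1(ii).

Part (ii). Give each singleton its own color. Every other vertex of $\Gamma$ has a size $k$ with $n_{j-1}<k\le n_j$ for some $j\ge2$. By Lemma 2.1, two adjacent sets of size $k$ are lower sets of one $v^\pi$. Their distance is therefore at most $e:=\min(k-n_{j-1},n_j-k)$.

Apply Lemma 4.1 with separate colors for each size. For fixed $j$ we have $e\le t_j$, and each value of $e$ occurs at most twice. So index $j$ uses at most $2\sum_{e=0}^{t_j}(2N)^e\le4(2N)^{t_j}$ colors.

Part (iii). Take a proper coloring of $\Gamma$ with $\sigma$ colors, and fix one class. Nested sets are initial segments of a common ordering, so the class is an antichain. Its members are thus maximal in the family $\mathcal F$ of all their subsets. The corresponding function $\rho$ is nonincreasing, with values in $[0,1]$.

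For $j\in T$, every $k_j$-set is a vertex of $\Gamma$, since $k_j>n_1$. Two such sets at distance at most $t_j$ are adjacent. To see this, order their intersection first and their symmetric difference next. The symmetric difference then lies in block $j$, so both sets are lower sets.

Let $\mu_j$ be the density of the class among the $k_j$-sets. Lemma 4.2 applies to $\mu_j$ with parameter $t_j$. The sum of $\mu_j$ over all classes is one, so (4.1) gives the first bound.

Next apply (4.2) with both parameters equal to $t_j$:

$$\binom{a_j}{t_j}\mu_j\le4\big(\rho(k_j-t_j)-\rho(k_j+t_j)\big)\le4\big(\rho(n_{j-1})-\rho(n_j)\big).$$

The sum over $j\in T$ is at most $4$. Summing over the classes gives the second bound.

Finally, let $w_j:=(N/4)^{t_j}/t_j!$. If $a_j\ge2d$, then $\binom{a_j}d\ge2^d\ge w_j$ and $N-a_j-d\ge N/4$. So (4.2) yields

$$w_j\mu_j\le4\big(\rho(k_j-d)-\rho(k_j+d)\big).$$

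The $k_j$ are distinct, so these terms sum to at most $8d$. At most $4d$ indices have $a_j<2d$, and for each of them (4.1) gives $w_j\mu_j\le1$. Thus $\sum_{j\in T}w_j\mu_j\le12d$. Summing over the classes gives the third bound. □

Consider a sequence of instances with equal probabilities. By Theorem 4.1, $\sigma$ is polynomially bounded in $N$ if and only if $\max_{j\ge2}m_j$ is bounded. In that case $\sigma$ is within a factor $O(\log N)$ of $N+\sum_{j\in T}N^{t_j}$. The number $\tau$ is polynomially bounded if and only if $\max_{j\ge2}m_j=O(\log N)$. So convexity can have a superpolynomial cost.

For general probabilities, define

$$r:=\max\Big\{|J|:\ p(J)\le\max_jP(Y=y_j)\Big\},$$

the largest number of scenarios that fit into an atom of $Y$. For equal probabilities, $r=\max_jm_j$.

**THEOREM 4.2.**

*(i) For all $p$ and $Y$,*

$$N\le\tau\le\frac{2^r-1}rN,\qquad\tau\le\sigma\le N(2N)^{\lfloor r/2\rfloor}.$$

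*In particular, $\sigma=N$ if the benchmark values are distinct and $\max_ip_i<2\min_ip_i$.*

*(ii) Fix $r$. If $p_i=1/N$ for all $i$, $m_1\le r$, and $m_j=r$ for all $j\ge2$, then $\sigma=\Theta(N^{1+\lfloor r/2\rfloor})$ as $N\to\infty$.*

*Proof.* Part (i). A level set of $v^\pi$ has $b\le r$ elements and accounts for $2^b-1\le b(2^r-1)/r$ tight sets. This bounds $\tau$.

Let $J\ne K$ have equal size and be tight at a common point. By Lemma 2.1, they are lower sets of one $v^\pi$. For $i\in J\setminus K$ and $k\in K\setminus J$ we get $v_i^\pi\le v_k^\pi\le v_i^\pi$. Their symmetric difference therefore lies in one block, and their distance is at most $\lfloor r/2\rfloor$. Color each set by its size and by its color from Lemma 4.1 with $t=\lfloor r/2\rfloor$. This bounds $\sigma$. The last hypothesis in (i) implies $r=1$.

Part (ii). The case $r=1$ follows from (i). For $r\ge2$ and large $N$, at least $N/(4r)$ indices $j\in T$ have $a_j\ge N/4$. The second bound in Theorem 4.1(iii) gives

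$$\sigma\ge\frac N{16r}\binom{\lfloor N/4\rfloor}{\lfloor r/2\rfloor},$$

which matches (i) up to a constant depending on $r$. □

The convex functions constructed in Theorem 2.1 may have exponentially many summands. Moreau envelopes give a computable alternative.

**PROPOSITION 4.1.** *Fix $r$, and let $p$ and $Y$ be rational. There is a Slater representation by at most $N(2N)^{\lfloor r/2\rfloor}$ nonincreasing functions with Lipschitz gradients, whose values and gradients at rational points can be computed in polynomial time.*

*Proof.* Apply the coloring in the last proof to all nonempty sets, whether or not they give facets. No two sets of one color are tight at a common point. Let $\Lambda$ be a common denominator of the data. Every $\ell_J(v^\pi)$ is an integer multiple of $\Lambda^{-2}$, so Lemma 2.1(ii) gives (2.3) with $\delta=\Lambda^{-2}/2$.

Put $\varepsilon:=\delta/2$. For each nonempty class $\mathcal C$ define

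$$f(w):=\max_{J\in\mathcal C}\Big\{\ell_J(w)+\frac\varepsilon2p(J)\Big\},\qquad h(z):=\min_w\Big\{f(w)+\frac1{2\varepsilon}\sum_ip_i(w_i-z_i)^2\Big\}.$$

The envelope $h$ is convex and nonincreasing, and has a Lipschitz gradient. Keeping a single term of the maximum gives $h\ge\ell_J$ for each $J\in\mathcal C$.

For $z\in D$, let $J$ maximize $\ell_J(z)$ over $\mathcal C$. All other $K\in\mathcal C$ have $\ell_K(z)\le-\delta$. The choice $w=z+\varepsilon\mathbf 1_J$ then gives $h(z)\le\max\{\ell_J(z),\varepsilon-\delta\}$. Hence these envelopes form a Slater representation.

By the formula for $L$, the function $f$ is a maximum of $M$ longest path values, with lengths affine in $w$. The nodes of the acyclic network record an index $i$, together with the size and the power sums modulo $q$ of $J\cap[i]$. For fixed $r$ there are polynomially many nodes, so node potentials give a lifted linear description of the epigraph of $f$ of polynomial size. Thus $h(z)$ and the minimizer $w$ come from a convex quadratic program, which is solvable in polynomial time [11]. The gradient has coordinates $p_i(z_i-w_i)/\varepsilon$. □

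## 5. Examples.

The scenarios are equally likely in all three examples.

**EXAMPLE 5.1.** In [15, Example 5.1], $N=101$, $\xi^k=2+(k-1)/101$, $G(x,\xi)=x\xi-x^2/2$ and $y_k=\xi^k-1/2$. System (1.2) has $101(2^{101}-1)$ inequalities. Uniform densities in (3.1) give

$$u_k(s)=-\tfrac{101}2\big[(y_{k+1}-s)_+^2-(y_k-s)_+^2\big]\quad(k\le100),\qquad u_{101}(s)=s.$$

The $101$ convex $C^1$ constraints $\mathbb E[u_k(Y)]-\mathbb E[u_k(G(x,\xi))]\le0$ have exactly the same feasible set. All of them are strict at $x_0=2$, because $G(2,\xi^k)>y_k$ for every $k$.

**EXAMPLE 5.2.** Let $Y=(0,1,\dots,1)$, the payoff of a bond that defaults in one scenario. Theorem 4.1(i) gives $\tau=2^{N-1}$. A proper nonempty set and its complement cannot both be lower sets of a nonconstant vector. We may therefore give each complementary pair one color, and give $[N]$ a color of its own. Hence

$$\sigma=\tau=2^{N-1}.$$

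For this benchmark, (1.2) is within a factor $2N$ of the smallest regular representation, convex or not. Any perturbation that makes the benchmark values distinct reduces both numbers to $N$.

**EXAMPLE 5.3.** Let $N$ be even and $1\le t<N/2$. Suppose that the only tie in $Y$ occupies the ranks $N/2-t+1,\dots,N/2+t$. Let $A$ be the largest size of a binary code of length $N$ with minimum Hamming distance at least $2t+2$. Then

$$\frac{2^N}{(N+1)A}\le\sigma\le N\left\lceil\frac{N2^N}A\right\rceil.$$

For the lower bound, the proof of Theorem 4.1(iii) shows that the $N/2$-sets of any one color form such a code. There are at least $2^N/(N+1)$ sets of that size.

For the upper bound, take $\lceil N2^N/A\rceil$ independent uniform translates of an optimal code in $\{0,1\}^N$. They miss a given point with probability at most $e^{-N}<2^{-N}$, so some choice covers the cube. Color each nonempty set by its size and by a translate that contains it. Adjacent sets of equal size have Hamming distance at most $2t$, so this coloring is proper.

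When $t$ is proportional to $N$, finding the exponential growth rate of $\sigma$ is therefore equivalent to the classical problem of finding the best rate of a binary code with a given relative distance.
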